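\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\err}{\mathop{\mathrm{err}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Sixth-Root Law for Instance Optimality\\ under Local Geo-Privacy in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose $n$ users hold independent samples from a distribution $P$ on $\R^d$, with $d$ fixed, and an analyst wants the mean of a bounded function $f$ under local $\varepsilon$-Geo-Privacy (GP). The smooth sensitivity approach softens $f$ into a Lipschitz function and adds input-dependent noise. It leaves open how to soften $f$, and whether any protocol can be close to optimal on every $P$. We answer both questions for the error achieved with constant probability. Our benchmark is the two-point lower bound at $P$ for budget $\beta\varepsilon$, where $\beta<1$ is any constant. It applies to all protocols, including biased and fully interactive ones. We give an $\varepsilon$-GP protocol that is within a factor $O(N^{1/6})$ of this benchmark for all $P$ and $n$, where $N$ counts the cells of size about $1/\varepsilon$ in which $f$ is rough. For counting the users in a region with regular boundary, $N$ is the size of the boundary at scale $1/\varepsilon$, one round suffices, and for large $n$ no protocol improves on $N^{1/6}$ by more than a constant. In particular, constant-factor instance optimality is attainable for hard thresholds on the line and for Gaussian kernel density estimation at a point, but not for two-way thresholds in the plane.
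\end{abstract}

\section{Introduction}
Geo-Privacy (GP) \cite{ABCP13,CABP13} protects a value in a metric space $(U,\dist)$ by making any two inputs $x,x'$ at most $\varepsilon\dist(x,x')$-distinguishable. A basic task in its local model is to estimate the average of a function $f$ over the users. How well this can be done depends strongly on the data. Counting the incomes above a threshold is easy when few of them are near it, and impossible when all of them are extremely near it. Liang and Yi \cite{LY24} exploited this by extending smooth sensitivity \cite{NRS07} to GP. They observed that the ranking of the available mechanisms changes with $f$ and the instance, and asked which other instance-specific methods carry over to GP.

\paragraph{Softening}
No GP mechanism is unbiased for a discontinuous function, because its expected output is continuous in its input. The approach of \cite{LY24} therefore replaces a hard threshold by a ramp of some width $\tau$, fixed in advance. A narrow ramp needs much noise, while a wide ramp answers a different question. The best width depends on the private data. In two or more dimensions, it also varies along the boundary of the region being counted.

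\paragraph{Instance optimality}
We ask whether one protocol can do as well on every instance as protocols designed for that instance. Let the inputs be drawn independently from $P$, and write $Pf$ for the mean of $f$. Let $\err(\Pi,P)$ be the error in estimating $Pf$ that a protocol $\Pi$ achieves with probability $2/3$. As in \cite{DL91,CL15,DR24,AD20}, we measure the hardness of $P$ by its hardest alternative. The \emph{modulus} $\omega_n^\varepsilon(P)$ is the largest $|Qf-Pf|$ over distributions $Q$ that no $\varepsilon$-GP protocol on $n$ users can tell from $P$. Every protocol errs by at least half of this difference on $P$ or on $Q$. Formal definitions are in Section~\ref{sec:prelim}.

\subsection{A Sixth-Root Law}
Cover $U$ by cells of radius $2/\varepsilon$. Call a cell \emph{rough} if $f$ is steeper there than its oscillation over nearby cells would explain (Definition~\ref{def:rough}). For an indicator on a convex domain, every rough cell meets the boundary.

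\begin{theorem}\label{thm:upper}
Let $U\subseteq\R^d$, or more generally let $U$ have dimension $d$ at scale $1/\varepsilon$ (Definition~\ref{def:dim}). Let $f$ be a bounded Borel function with at most $N$ rough cells, where $N\ge1$. For every $n$ there is a local $\varepsilon$-GP protocol $\Pi$ such that, for every $P$ and every $\beta\in(0,1)$,
\[
\err(\Pi,P)\le C_{d,\beta}\,N^{1/6}\,\omega_n^{\beta\varepsilon}(P)
\quad\text{and}\quad
\err(\Pi,P)\le C_d\,N^{1/6}\log^{d/2}(2n)\,\omega_n^{\varepsilon}(P).
\]
Each user sends a cell label and at most one bit. If $f$ is an indicator, one round with public randomness suffices.
\end{theorem}

The factor $N^{1/6}$ is necessary for every reasonable counting query. Define the best competitive ratio by
\[
\rho_{n,\beta}(f)=\inf_{\Pi}\sup_P\frac{\err(\Pi,P)}{\omega_n^{\beta\varepsilon}(P)},
\]
where $\Pi$ ranges over all local $\varepsilon$-GP protocols, including biased and fully interactive ones. For $A\subseteq U$, let $N_A$ be the largest number of boundary points of $A$ whose pairwise distances exceed $1/\varepsilon$. We need $A$ to be \emph{regular} (Definition~\ref{def:regular}), as convex bodies and Lipschitz domains in $\R^d$ are.

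\begin{theorem}\label{thm:law}
Let $U\subseteq\R^d$ be convex with the Euclidean metric, let $A\subseteq U$ be regular, and fix $\beta\in(0,1)$. If $N_A<\infty$, then for all sufficiently large $n$,
\[
\rho_{n,\beta}(\one_A)=\Theta\big(N_A^{1/6}\big),
\]
with constants depending only on $d$ and $\beta$. If $N_A=\infty$, then $\rho_{n,\beta}(\one_A)\to\infty$. The lower bounds also hold for $\beta=1$.
\end{theorem}

\begin{table}[t]
\centering
\caption{Best competitive ratios, for fixed $d$, fixed $\beta<1$ and large $n$.}\label{tab}
\medskip
\begin{tabular}{l|l|l|l}
\hline
Function & Domain & Ratio & Our protocol\\
\hline\hline
One-way threshold & $\R$ & $\Theta(1)$ & one round\\
Two-way threshold, boundary length $\ell$ & $[0,D]^2$ & $\Theta((1+\varepsilon\ell)^{1/6})$ & one round\\
Gaussian kernel, any bandwidth & $\R^d$ & $O(1)$ & interactive\\
Worst bounded function & $[0,D]^d$ & $\Theta((1+\varepsilon D)^{d/6})$ & interactive\\
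\hline
\end{tabular}
\end{table}

Table~\ref{tab} lists the consequences, including those for the three applications in \cite{LY24}. To see where the exponent comes from, place the users at $N$ sites along the boundary, so close to it that a ramp narrow enough to classify them gives error $N^{-1/2}$. Now move a fraction $R^{-2}$ of the sites $R$ times closer. A protocol that knows these sites narrows the ramp only there, and its error is still $O(N^{-1/2})$. Privacy prevents a protocol from finding them. It can narrow the ramp everywhere and lose a factor $R$, or accept a bias of $R^{-2}$ and lose a factor $\sqrt N/R^2$. The two losses agree at $R=N^{1/6}$.

The proofs must overcome three difficulties.
\begin{enumerate}
\item The modulus quantifies over all protocols. We bound it on both sides by an explicit bias--variance expression, using Lipschitz envelopes of $f$ in each cell (Section~\ref{sec:hard}).
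\item Each cell has many possible Lipschitz constants, and trying them all would lose logarithmic factors. We use a multiplicative search that needs no union bound. We then make each envelope $N^{1/6}$ times steeper than its own cell suggests (Section~\ref{sec:protocol}).
\item The lower bounds must cover users who speak many times. We write the inputs as mixtures of signed measures on which every GP protocol still runs, which removes both privacy and interaction from the problem (Sections~\ref{sec:virtual} and~\ref{sec:lower}).
\end{enumerate}

\subsection{Related Work}
The closest work is \cite{LY24}, which gives unbiased mechanisms for Lipschitz functions but no optimality guarantee against other protocols. Other work on GP treats concentrated privacy \cite{LY23} and the release of function-valued data \cite{LSY26}. Calmon et al.\ \cite{CDD25} remove the bias that Laplace noise causes in a twice-differentiable function. To our knowledge, no earlier GP protocol for discontinuous functions has been compared with the modulus.

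In central differential privacy, instance optimality is studied in \cite{AD20,HLY21,NT23}. Comparing with a benchmark that has a smaller budget follows \cite{AD20}. In the local model, Rohde and Steinberger \cite{RS20} and Duchi and Ruan \cite{DR24} describe minimax and local minimax rates by total variation moduli. Local differential privacy with $\varepsilon\le1$ corresponds to a single cell, so the factor $N^{1/6}$ does not arise there.

We use several known ideas. The duality between Lipschitz envelopes and transport is standard in robust optimization \cite{BM19}. Choosing a smoothing level from the data goes back to Lepski \cite{Lep90}, and Cai and Low \cite{CL15} avoid a logarithmic loss when a shape constraint lets the bias be measured. Gaps between two-point and mixture bounds are known for sparse linear functionals \cite{CL04,CCT17}, and our lower bound uses a similar sparse prior. Our signed measures extend the reduction of pure privacy to randomized response \cite{KOV15}. They are also related to the decompositions in \cite{BBGN19,JMNR19}.

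\section{Preliminaries}\label{sec:prelim}
Throughout, $U$ is a separable metric space and $f:U\to\R$ is bounded and Borel, with $\Delta_f=\sup f-\inf f>0$. We write $\mu g=\int g\,d\mu$, and $\delta_x$ for the point mass at $x$.

\subsection{Geo-Privacy in the Local Model}
Let $\mathcal K_\varepsilon$ be the set of functions $k:U\to[0,\infty)$ with $k(x)\le e^{\varepsilon\dist(x,x')}k(x')$ for all $x,x'$.

\begin{definition}[Local GP protocol]
A protocol is \emph{$\varepsilon$-GP} if, on inputs $x_1,\dots,x_n$, its transcript $\pi$ has density $\prod_i k_i(\pi,x_i)$ with respect to a fixed $\sigma$-finite measure, where each $k_i$ is measurable and $k_i(\pi,\cdot)\in\mathcal K_\varepsilon$.
\end{definition}

Here $k_i$ is the product of the conditional probabilities, or densities, of the messages of user $i$. Users may speak any number of times, and public coins are part of $\pi$. For discrete transcripts, the definition says exactly that the transcript is $\varepsilon$-GP in each input.

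\begin{definition}[Error and modulus]
If $\Pi$ outputs $\hat\theta$ on $n$ independent samples from $P$, let
$\err(\Pi,P)=\inf\{t:\Pr[|\hat\theta-Pf|>t]\le1/3\}$.
Call $P$ and $Q$ \emph{$\varepsilon$-indistinguishable} if, for every $\varepsilon$-GP protocol on $n$ users, the two transcript laws are within total variation distance $1/4$. Then $\omega_n^\varepsilon(P)$ is the supremum of $|Qf-Pf|$ over all such $Q$.
\end{definition}

\subsection{Cells}
\begin{definition}\label{def:dim}
$U$ has \emph{dimension $d$ at scale $1/\varepsilon$} if there is a set $\mathcal C\subseteq U$ of centers such that every point is within $1/\varepsilon$ of a center, and every ball of radius $r/\varepsilon$ contains at most $(2r+1)^d$ centers, for all $r\ge0$.
\end{definition}

For a subset of a $d$-dimensional normed space, take a maximal $1/\varepsilon$-separated set. Any space of diameter at most $1/\varepsilon$ qualifies with $d=0$.

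\emph{From now on we rescale the metric so that $\varepsilon=1$.} The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, and on $\beta$ where it appears.

The \emph{cell} $B_c$ is the closed ball of radius $2$ around $c\in\mathcal C$. Let $o_c=\sup_{B_c}f-\inf_{B_c}f$. For $g:B_c\to\R$, let $\|g\|$ be the larger of $\sup|g|$ and the Lipschitz constant of $g$. For a signed measure $h$ on $B_c$, let $\|h\|_*=\sup\{hg:\|g\|\le1\}$.

\begin{definition}\label{def:rough}
Let $L_c=2\max\{o_{c'}:\dist(c,c')\le3\}$. The cell $c$ is \emph{tame} if $f$ is $L_c$-Lipschitz on $B_c$, and \emph{rough} otherwise.
\end{definition}

We attach two functions to each cell:
\[
\psi_c(x)=\frac{(2-\dist(x,c))_+}{\sum_{c'}(2-\dist(x,c'))_+},
\qquad
q_c(x)=\kappa\,e^{-(\dist(x,c)-2)_+}.
\]
The denominator is at least $1$ and has $O(1)$ nonzero terms. So the $\psi_c$ are $O(1)$-Lipschitz, sum to $1$, and satisfy $\psi_c(x)\le(2-\dist(x,c))_+$. The constant $\kappa=\kappa(d)>0$ is chosen so that $\sum_cq_c\le1/2$ everywhere. Put $p_c=Pq_c>0$. Since $q_c=\kappa$ on $B_c$,
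\begin{equation}\label{eq:mass}
P\psi_c\le p_c/\kappa,\qquad \kappa\le\sum_cp_c\le 1/2,\qquad p_c\le e^{\dist(c,c')}p_{c'}.
\end{equation}

\section{The Hardness of an Instance}\label{sec:hard}

\subsection{A One-Bit Mechanism}
A user holding $x$ sends the \emph{label} $c$ with probability $q_c(x)$, and the label $\bot$ otherwise. A user with label $c$ may then be \emph{asked} one Lipschitz function $g:B_c\to\R$. The user replies with a sign $s\in\{\pm1\}$ of mean
\[
u(x)=\frac{\psi_c(x)g(x)}{C_1\|g\|},
\]
where $u=0$ outside $B_c$ and $C_1=2+2\sup_c\mathrm{Lip}(\psi_c)$. The \emph{response} is $Y=sC_1\|g\|/\kappa$. We set $Y=0$ if nothing is asked or $g=0$.

\begin{lemma}\label{lem:bit}
Any protocol in which each user sends a label and is asked at most once is $1$-GP, even if the question depends on all earlier messages. Moreover $|Y|\lesssim\|g\|$ and $\E[Y\one\{\mathrm{label}=c\}\mid x]=\psi_c(x)g(x)$.
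\end{lemma}
\begin{proof}
The identity holds because $q_c=\kappa$ on $B_c$. For privacy, note that $q_c\in\mathcal K_1$. We check $1-\sum_cq_c$ and $q_c\cdot(1\pm u)$.

Let $S=\sum_cq_c\in\mathcal K_1$ and $r=\dist(x,x')$. Since $S\le1/2$, we have $1-S(x)\le1-e^{-r}S(x')\le e^r(1-S(x'))$.

On $B_c$, the function $q_c$ is constant, $|u|\le1/2$, and $u$ is $1/2$-Lipschitz. So $\ln(q_c(1\pm u))$ is $1$-Lipschitz on $B_c$. It is also $1$-Lipschitz outside $B_c$, where $u=0$. If $x\in B_c$ and $x'\notin B_c$, then $|\ln(1\pm u(x))|\le2|u(x)|\le2-\dist(x,c)$. The two values of the logarithm then differ by at most $(2-\dist(x,c))+(\dist(x',c)-2)\le r$.
\end{proof}

\subsection{A Formula for the Modulus}
For a \emph{level} $K\ge0$ and $x\in B_c$, define the envelopes
\[
\overline f_{c,K}(x)=\sup_{z\in B_c}\big(f(z)-K\dist(x,z)\big),\qquad
\underline f_{c,K}(x)=\inf_{z\in B_c}\big(f(z)+K\dist(x,z)\big).
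\]
They are $K$-Lipschitz, lie between $\inf_{B_c}f$ and $\sup_{B_c}f$, and satisfy $\underline f_{c,K}\le f\le\overline f_{c,K}$. Define the \emph{gap} $G_{c,K}=\overline f_{c,K}-\underline f_{c,K}$ and the bias bound $b_c(K)=P(\psi_cG_{c,K})$. The function $b_c$ is nonincreasing, and $b_c\le o_cP\psi_c\le o_cp_c/\kappa$. Let $a_c=\sup_{B_c}|f-Pf|$, so that $o_c\le2a_c$. Set
\[
\Psi_1=\inf_{(K_c)}\Big\{\sum_cb_c(K_c)+\Big(\frac1n\sum_cp_cK_c^2\Big)^{1/2}\Big\},\quad
\Psi_2=\Big(\frac1n\sum_cp_ca_c^2\Big)^{1/2},\quad
\Psi=\Psi_1+\Psi_2+\frac{\Delta_f}n .
\]

\begin{theorem}\label{thm:formula}
If $U$ has dimension $d$ at scale $1$, then for all $P$, $n$ and $\beta\in(0,1)$,
\[
\Psi/\log^{d/2}(2n)\ \lesssim\ \omega_n^1(P)\ \lesssim\ \Psi\ \lesssim\ \omega_n^\beta(P).
\]
\end{theorem}

\begin{proof}[Proof that $\omega_n^1(P)\lesssim\Psi$]
Choose levels for which the expression in $\Psi_1$ is at most $2\Psi$. The cells with $K_c>n\Psi$ have $\sum p_c\le4/n$. Reset their levels to $0$, which raises $\sum_cb_c(K_c)$ by at most $4\Delta_f/(\kappa n)$.

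Let $Q$ be $1$-indistinguishable from $P$. By symmetry, assume $Qf\ge Pf$. Ask every user with label $c$ the function $\overline f_{c,K_c}-Pf$, whose norm is at most $K_c+a_c\le2n\Psi$. Lemma~\ref{lem:bit} gives
\[
\E_PY\lesssim\Psi,\qquad \E_QY\ge Qf-Pf,\qquad \E_PY^2\lesssim n\Psi^2,\qquad |Y|\lesssim n\Psi .
\]
Let $\nu,\nu'$ be the laws of one user's messages under $P,Q$, and let $H^2=\sum(\sqrt{\nu'}-\sqrt\nu)^2$. Indistinguishability implies $(1-H^2/2)^n\ge3/4$, so $H^2\le1/n$. From $\nu'-\nu=2\sqrt\nu(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2$ we get
\[
\E_QY-\E_PY\le2H\sqrt{\E_PY^2}+H^2\sup|Y|\lesssim\Psi.\qedhere
\]
\end{proof}

\subsection{Virtual Points}\label{sec:virtual}
Fix a budget $\beta\le1$. A \emph{virtual point} is a finite signed measure $\mu$ of total mass $1$ such that $\mu k\ge0$ for every $|\mu|$-integrable $k\in\mathcal K_\beta$.

\begin{lemma}[Simulation]\label{lem:sim}
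Fix a $\beta$-GP protocol and finitely many virtual points $\mu_w$. There is a Markov kernel from sequences $(w_1,\dots,w_n)$ to transcripts with the following property. If a distribution equals $\sum_w\nu(w)\mu_w$ for real weights $\nu$, then its transcript law is the image of $\nu^{\otimes n}$ under the kernel.
\end{lemma}
\begin{proof}
Give the transcript $\pi$ the density $\prod_i\mu_{w_i}k_i(\pi,\cdot)$. By Fubini's theorem, it is defined almost everywhere and integrates to $1$. It is nonnegative because the $\mu_w$ are virtual points. The claim follows by multilinearity.
\end{proof}

\begin{lemma}\label{lem:hide}
There is $s_0\in(0,1]$, with $s_0\gtrsim1$ if $\beta<1$ and $s_0\gtrsim\log^{-d/2}(2n)$ if $\beta=1$, such that the following holds. Let $F\subseteq\mathcal C$ be finite, let $h_c$ be a finite signed measure on $B_c$ for $c\in F$, and let $Q=(1-\alpha)P+\sum_{c\in F}h_c$ be a distribution, where $0\le\alpha\le1$. If
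\[
\sum_{c\in F}\|h_c\|_*^2/p_c\le s_0^2/n,
\]
then $P$ and $Q$ are $\beta$-indistinguishable.
\end{lemma}
\begin{proof}
We may assume that every $h_c$ is nonzero. First let $\beta<1$. Then $\Gamma=\sup_x\sum_cq_c(x)e^{\beta\dist(x,c)}\lesssim1$, and every $k\in\mathcal K_\beta$ satisfies
\begin{equation}\label{eq:blanket}
\sum_cp_ck(c)\le\Gamma\cdot Pk .
\end{equation}
On $B_c$ we have $k\le e^2k(c)$ and $k(x)-k(x')\le k(x)\dist(x,x')$. Hence $|h_ck|\le e^2k(c)\|h_c\|_*$. It follows that the measures
\[
\tilde\mu_0=P-\sum_{c\in F}\frac{p_c}{2\Gamma}\delta_c,\qquad
\tilde\mu_{c,\pm}=\frac{p_c}{4\Gamma}\Big(\delta_c\pm\frac{h_c}{2e^2\|h_c\|_*}\Big)
\]
are nonnegative on $\mathcal K_\beta$ and have positive masses. Write $\tilde\mu_w=\nu(w)\mu_w$, where $\mu_w$ is a virtual point. Then
\[
P=\sum_w\nu(w)\mu_w,\qquad Q=\sum_w(1-\alpha+\gamma_w)\nu(w)\mu_w,
\]
where $\gamma_0=0$ and $\gamma_{c,\pm}=\pm4e^2\Gamma\|h_c\|_*/p_c$. Comparing masses gives $\E_\nu\gamma=\alpha$. So $1-\alpha+\gamma$ has mean $1$ under $\nu$, and its variance $v$ satisfies
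\[
v\le\E_\nu\gamma^2=8e^4\Gamma\sum_{c\in F}\|h_c\|_*^2/p_c .
\]
By Lemma~\ref{lem:sim} and Cauchy--Schwarz, the transcript laws are within total variation distance $\frac12\sqrt{(1+v)^n-1}$. This is at most $1/8$ when $s_0$ is a small multiple of $\Gamma^{-1/2}$.

Now let $\beta=1$. Let $p_c'$ be the part of $p_c=Pq_c$ that comes from points farther than $C\log(2n)$ from $c$. For a large constant $C$ we have $\zeta=\sum_cp'_c\le1/(16n)$. The distribution $P'=(1-\zeta)P+\sum_cp'_c\delta_c$ satisfies \eqref{eq:blanket} in place of $P$, with the same $p_c$ and with $\Gamma\lesssim\log^d(2n)$. Apply the argument above to $P'$ and
\[
Q'=\big(1-(1-\zeta)\alpha\big)P'+(1-\zeta)\sum_{c\in F}h_c\ \ge\ (1-\zeta)Q .
\]
Replacing $P',Q'$ by $P,Q$ adds at most $2n\zeta\le1/8$ to the distance.
\end{proof}

\begin{proof}[Proof of the remaining bounds in Theorem~\ref{thm:formula}]
We show that $\omega_n^\beta(P)\gtrsim s_0\Psi$ for $\beta\le1$, treating the three terms of $\Psi$ in turn.

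\emph{The term $\Delta_f/n$.} Choose $z$ with $|f(z)-Pf|\ge\Delta_f/3$, and let $Q=(1-\frac1{4n})P+\frac1{4n}\delta_z$. Even the raw samples are within total variation distance $1/4$.

\emph{The term $\Psi_2$.} Let $V=\sum_cp_ca_c^2$, and choose $z_c\in B_c$ with $|f(z_c)-Pf|\ge a_c/2$. There is a finite set $F$ on which $f(z_c)-Pf$ has one sign and $\sum_Fp_ca_c^2\ge V/4$. Take $h_c=\alpha_c\delta_{z_c}$ with $\alpha_c=s_0p_ca_c/\sqrt{nV}$. By Cauchy--Schwarz, $\alpha=\sum_F\alpha_c\le1$. Lemma~\ref{lem:hide} applies, and $|Qf-Pf|\ge s_0\Psi_2/8$.

\emph{The term $\Psi_1$.} Let $b_c^+(K)=P(\psi_c(\overline f_{c,K}-f))$ and $b_c^-=b_c-b_c^+$. Define $\Psi^\pm$ like $\Psi_1$, with $b_c^\pm$ in place of $b_c$. Taking the larger of two levels in each cell shows that $\Psi_1\le\Psi^++\Psi^-$. By symmetry it suffices to treat $\Psi^+$, which we may assume positive.

Put $\lambda=2/(n\Psi^+)$. Since $b_c^+$ is continuous and nonincreasing, there is a level $K_c$ with $b_c^+(K_c)=\lambda p_cK_c^2$. Call this common value $\eta_c$, and let $\Sigma=\sum_c\eta_c$. Then $\Psi^+\le\Sigma+\sqrt{\Sigma\Psi^+/2}$, so $\Sigma\ge\Psi^+/2$. Choose a finite set $F$ of cells with $\eta_c>0$ such that $\Sigma_F=\sum_F\eta_c\ge\Psi^+/4$.

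Fix $c\in F$. The graph of $f$ is separable, so the supremum defining $\overline f_{c,K_c}$ can be taken over a countable set. Hence there is a measurable map $z:B_c\to B_c$ that attains it up to $\eta_c/2$. Let $h$ be the image of $\psi_cP$ under $z$, minus $\psi_cP$. Then
\[
hf\ge\eta_c/2+K_c\int\psi_c(x)\dist(x,z(x))\,dP(x)\ge\eta_c/2+K_c\|h\|_* .
\]
Scale $h$ down to a measure $h_c$ with $h_cf=\eta_c/2$. Then $\|h_c\|_*\le\eta_c/(2K_c)$, so $\|h_c\|_*^2/p_c\le\lambda\eta_c/4$.

Let $s=s_0\Psi^+/(4\Sigma_F)\le s_0$ and $Q=P+s\sum_Fh_c$. This is a distribution, because $h_c\ge-\psi_cP$ and $h_c$ has mass $0$. Also $\sum_F\|sh_c\|_*^2/p_c\le s^2\lambda\Sigma_F/4\le s_0^2/n$. Lemma~\ref{lem:hide} applies, and $Qf-Pf=s_0\Psi^+/8$.
\end{proof}

\section{An Adaptive Protocol}\label{sec:protocol}
By Theorem~\ref{thm:formula}, it suffices to achieve error $O(N^{1/6}\Psi)$ without knowing $P$.

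\subsection{Searching for a Level}
The bias bound $b_c(K)$ can be measured by asking for the gap. We raise the level multiplicatively according to these measurements. Given $K_0>0$ and reals $Z_1,\dots,Z_m$, the \emph{search} sets
\[
K_t=K_0\exp\Big(\max_{0\le s\le t}(Z_1+\dots+Z_s)\Big).
\]
The following guarantee is deterministic.

\begin{lemma}\label{lem:search}
Let $b:[K_0,\infty)\to[0,K_0]$ be nonincreasing and let $m\ge1$. Put $\zeta_t=b(K_{t-1})/K_{t-1}$ and $W=\max_{t\le m}|\sum_{s\le t}(Z_s-\zeta_s)|$. Then for every $K\ge K_0$,
\[
e^{-2W}m\,b(K_m)\ \le\ K_m\ \le\ e^{2W+1}\big(K+m\,b(K)\big).
\]
\end{lemma}
\begin{proof}
Let $J_t=K_0e^{\zeta_1+\dots+\zeta_t}$. Since $J_t$ is nondecreasing, $e^{-W}J_t\le K_t\le e^WJ_t$. Since $0\le\zeta_t\le1$, we have $\zeta_t\le e^{\zeta_t}-1\le2\zeta_t$, and therefore
\[
e^{-W}b(K_{t-1})\le J_t-J_{t-1}\le2e^Wb(K_{t-1}).
\]
Summing the left inequality and using $b(K_{t-1})\ge b(K_m)$ proves the first claim. For the second, let $t\le m$ be the last index with $K_{t-1}\le K$. Then $J_t\le eJ_{t-1}\le e^{W+1}K$, and each later increment is at most $2e^Wb(K)$.
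\end{proof}

\subsection{The Protocol}
If $n<4$, any value of $f$ has error at most $\Delta_f\le4\Psi$. Otherwise, form four batches of $m=\lfloor n/4\rfloor$ users. Every user sends a label. Let $\mathcal R$ be the set of rough cells, and let $R=N^{1/6}$. Rough cells have $o_c>0$. For $K\ge o_c$ we have $\|G_{c,K}\|\le2K$, so the response to $G_{c,K}$ satisfies $|Y|\le C_2K$ for a constant $C_2$.

\begin{enumerate}
\item \emph{Local levels.} For $c\in\mathcal R$, let $m_c$ be the number of users in batch 1 with label $c$. Run the search on these users from $K_0=o_c$: ask the $t$-th of them $G_{c,K_{t-1}}$, and set $Z_t=Y/(C_2K_{t-1}\sqrt{m_c})$. Let $\hat K_c$ be the final level, or $o_c$ if $m_c=0$.

\item \emph{Starting values.} Let $\Lambda_0=R(\Delta_f^2+\sum_i\hat K_{c_i}^2)^{1/2}$, summing over the users $i$ in batch 2 whose label $c_i$ is rough. Call a rough cell \emph{heavy} if $R\hat K_c>\Lambda_0$, and \emph{light} otherwise. Let $\theta_0=f(c)$ for the first label $c\ne\bot$ in batch 2, or any value of $f$ if there is none.

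\item \emph{A common floor.} For $c\in\mathcal R$ and $\Lambda\ge\Lambda_0$, define
\[
K_c(\Lambda)=\max\Big(R\hat K_c,\ \frac{\Lambda}{\sqrt{N(1+m_c)}}\Big).
\]
Run the search on batch 3 from $\Lambda_0$, with iterates $\Lambda_t$. If the $t$-th user has a light label $c$, ask $G_{c,K_c(\Lambda_{t-1})}$. Otherwise ask nothing. Set $Z_t=Y/\Lambda_{t-1}$, and let $\hat\Lambda=\Lambda_m$.

\item \emph{Estimation.} Let $K_c=K_c(\hat\Lambda)$ for rough cells and $K_c=L_c$ for tame cells. Ask each user in batch 4 with label $c$ the function $\overline f_{c,K_c}-\theta_0$. Output $\hat\theta=\theta_0+\frac1m\sum Y$, summing over batch 4.
\end{enumerate}

The protocol is $1$-GP by Lemma~\ref{lem:bit}.

\begin{lemma}\label{lem:error}
With probability at least $4/5$, we have $|\hat\theta-Pf|\lesssim R\Psi$.
\end{lemma}
\begin{proof}
Since $o_c\le2a_c$, there are deterministic levels $K_c^*\ge o_c$ with
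\begin{equation}\label{eq:oracle}
\sum_cb_c(K_c^*)\lesssim\Psi,\qquad\sum_cp_c(K_c^*)^2\lesssim n\Psi^2 .
\end{equation}

\emph{Batch 1.} Condition on the labels of batch 1, and fix $c\in\mathcal R$ with $m_c\ge1$. The users with label $c$ are independent, and a response to $G_{c,K}$ has mean $b_c(K)/p_c$. Apply Lemma~\ref{lem:search} with $b=b_c/(C_2p_c\sqrt{m_c})$. Then $\zeta_t$ is the conditional mean of $Z_t$, and $|Z_t|\le m_c^{-1/2}$. In particular $b\le K_0$. The maximal Azuma--Hoeffding inequality gives $\Pr[W\ge w]\le2e^{-w^2/2}$. So $\xi_c=e^{2W}$ has bounded conditional second moment, and
\begin{equation}\label{eq:local}
b_c(\hat K_c)\lesssim\xi_c\frac{p_c\hat K_c}{\sqrt{1+m_c}},\qquad
\hat K_c\lesssim\xi_c\Big(K_c^*+\frac{\sqrt{m_c}\,b_c(K_c^*)}{p_c}\Big).
\end{equation}
If $m_c=0$, both inequalities hold with $\xi_c=1$. Let $V=\sum_{\mathcal R}p_c\hat K_c^2$. Since $\E m_c=mp_c$,
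\[
\E V\lesssim\sum_cp_c(K_c^*)^2+m\sum_cb_c(K_c^*)^2\lesssim n\Psi^2 .
\]
As $m_c$ is binomial, $\E[1/(1+m_c)]\le1/(mp_c)$. So $v_1=\frac mN\sum_{\mathcal R}p_c/(1+m_c)$ satisfies $\E v_1\le1$.

\emph{Batch 2.} We have $\E\Lambda_0^2=R^2(\Delta_f^2+m\E V)\lesssim(Rn\Psi)^2$. By \eqref{eq:mass},
\[
\E(\theta_0-Pf)^2\le\kappa^{-1}\sum_cp_ca_c^2+(1-\kappa)^m\Delta_f^2\lesssim n\Psi^2 .
\]
Next, let $v_2=m\sum_{\mathcal R}p_c\min(1,R^2\hat K_c^2/\Lambda_0^2)$. Given batch 1, we can write $\Lambda_0^2/R^2=S=\Delta_f^2+X_1+\dots+X_m$ with i.i.d.\ terms $X_i\ge0$. If $X$ is one more independent copy, exchangeability gives
\[
\E v_2=m\,\E\min(1,X/S)\le2m\,\E\frac X{S+X}\le2 .
\]

\emph{Batch 3.} Let $B(\Lambda)=\sum_{c\text{ light}}b_c(K_c(\Lambda))$. This function is nonincreasing, and $B\le\Delta_f\le\Lambda_0$. We first bound it at $\Lambda^*=\max(\Lambda_0,Rn\Psi)$. If $K_c(\Lambda^*)\ge K_c^*$, the cell $c$ contributes at most $b_c(K_c^*)$. Otherwise both
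\[
\hat K_c<\frac{K_c^*}R\qquad\text{and}\qquad\frac1{\sqrt{1+m_c}}<\frac{K_c^*\sqrt N}{Rn\Psi}
\]
hold. By \eqref{eq:local}, the cell then contributes at most $b_c(\hat K_c)\lesssim\xi_cp_c(K_c^*)^2\sqrt N/(R^2n\Psi)$. Summing and using \eqref{eq:oracle},
\[
\E B(\Lambda^*)\lesssim\Psi+\frac{\sqrt N}{R^2}\Psi\le2R\Psi .
\]
In the search on batch 3, $Z_t$ has conditional mean $B(\Lambda_{t-1})/\Lambda_{t-1}$. Its conditional second moment is at most
\[
C_2^2\sum_{c\text{ light}}p_c\Big(\frac{R^2\hat K_c^2}{\Lambda_0^2}+\frac1{N(1+m_c)}\Big)\le\frac{C_2^2(v_1+v_2)}m .
\]
By Doob's inequality, the quantity $W$ of Lemma~\ref{lem:search} for $b=B$ satisfies $\E W^2\lesssim1$.

Markov's inequality now shows that, with probability at least $0.9$, all of the following hold:
\[
v_1,\,v_2,\,W\lesssim1,\qquad V,\,(\theta_0-Pf)^2\lesssim n\Psi^2,\qquad\Lambda^*\lesssim Rn\Psi,\qquad B(\Lambda^*)\lesssim R\Psi .
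\]
On this event, Lemma~\ref{lem:search} gives $\hat\Lambda\lesssim Rn\Psi$ and $B(\hat\Lambda)\lesssim\hat\Lambda/m\lesssim R\Psi$.

\emph{Batch 4.} Condition on the first three batches, within this event. The bias of $\hat\theta$ is $\sum_cP(\psi_c(\overline f_{c,K_c}-f))\ge0$. Tame cells contribute nothing, and light cells contribute at most $B(\hat\Lambda)$. Heavy cells have $\sum p_c\le v_2/m$, so they contribute at most $v_2\Delta_f/(\kappa m)$. The bias is therefore $O(R\Psi)$.

Since $K_c\ge o_c$, the function asked in cell $c$ has norm at most $K_c+a_c+|\theta_0-Pf|$. Moreover,
\[
\sum_{c\in\mathcal R}p_cK_c^2\le R^2V+\frac{\hat\Lambda^2v_1}m\lesssim nR^2\Psi^2,
\qquad
\sum_{c\notin\mathcal R}p_cL_c^2\lesssim\sum_cp_co_c^2\lesssim n\Psi^2,
\]
where the second bound uses \eqref{eq:mass}. So the variance of $\hat\theta$ is $O(R^2\Psi^2)$, and Chebyshev's inequality completes the proof.
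\end{proof}

\paragraph{Remark.} By \eqref{eq:mass}, $\mathrm{Var}_P(f)\le n\Psi_2^2/\kappa$. So with probability $2/3$, the output is also within $O(R\Psi)$ of the empirical average $\frac1n\sum_if(x_i)$, which is the target in \cite{LY24}.

\subsection{One Round for Counting Queries}
\begin{lemma}\label{lem:one}
If $f$ takes values in $\{0,1\}$, the guarantee of Lemma~\ref{lem:error} can be achieved in one round with public randomness.
\end{lemma}
\begin{proof}
Fix a cell on which $f$ is not constant. For $i=0,1$, let $r_i(x)$ be the distance from $x$ to $\{z\in B_c:f(z)=i\}$. With $r=\max(r_0,r_1)$, the gap is $G_{c,K}=(1-Kr)_+$.

For $j\ge0$, let $\chi_j$ equal $0$ on $[0,2^{-j-1}]$, equal $1$ on $[2^{-j},\infty)$, and be linear in between. For $K\ge1$, put $J=\lceil\log_2(2K)\rceil$, and replace the two envelopes by
\[
\chi_J(r_0)\ \le\ f\ \le\ 1-\chi_J(r_1).
\]
The new gap $1-\chi_J(r)$ lies in $[0,1]$, is nonincreasing in $K$, and is at most $2G_{c,K}$. So \eqref{eq:oracle} still holds, and tame cells still have no bias.

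Let $\varphi_0=\chi_0$ and $\varphi_j=\chi_j-\chi_{j-1}$. Each user has independent public uniform signs $\sigma$ and $\sigma_{ij}$. A user with label $c$ answers, without being prompted, the question
\[
g=\sigma+\sum_{i\in\{0,1\}}\sum_{j\ge0}\sigma_{ij}2^{-j}\varphi_j(r_i).
\]
On $(2^{-j-1},2^{-j})$ only $\varphi_j$ and $\varphi_{j+1}$ vary. So each inner sum is $3$-Lipschitz and bounded by $1$, and $\|g\|\le6$.

Multiplying the response by $\lambda\sigma+\sum\lambda_{ij}2^j\sigma_{ij}$ gives it the mean of a response to $\lambda+\sum\lambda_{ij}\varphi_j(r_i)$. Since $\chi_J=\sum_{j\le J}\varphi_j$, every question at level $K$ has this form, with $j\le J$ and coefficients in $[-1,1]$. The multiplied response is therefore $O(K)$. In a cell where $f$ is constant, the only questions are constants, and $g=\sigma$ suffices.

The analyst now simulates the four steps, looking at a user's signs and bit only when that user would be asked. The proof of Lemma~\ref{lem:error} used only the means and the bounds of the responses, so it applies with a larger $C_2$.
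\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:error} and~\ref{lem:one} and Theorem~\ref{thm:formula}.

\section{A Matching Lower Bound}\label{sec:lower}
Let $U\subseteq\R^d$ be convex, let $A\subseteq U$ be Borel, and let $f=\one_A$. Boundaries and balls are taken relative to $U$.

\begin{definition}\label{def:regular}
A point $z\in\partial A$ is \emph{regular} if, for all sufficiently small $r>0$, there are $x^+,x^-\in U$ within distance $r$ of $z$ such that $f=1$ on the ball of radius $r/2$ around $x^+$, and $f=0$ on the ball of radius $r/2$ around $x^-$. The set $A$ is \emph{regular} if $\partial A$ is nonempty and its regular points are dense in it.
\end{definition}

A point in the interior of $U$ at which $A$ has a tangent half-space is regular.

\begin{lemma}\label{lem:lower}
Let $\beta\in(0,1]$, and let $z_1,\dots,z_N$ be regular points with pairwise distances greater than $1$. Then $\rho_{n,\beta}(f)\gtrsim N^{1/6}$ for all sufficiently large $n$.
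\end{lemma}
\begin{proof}
For very small $r$, the point masses at $x^+$ and $x^-$ are $1$-indistinguishable. Every protocol has error at least $1/2$ on one of them, and the modulus is always at most $1$. So $\rho_{n,\beta}\ge1/2$, and we may assume that $N$ exceeds a large constant.

\emph{The instances.} Set
\[
R=N^{1/6},\qquad\phi=\frac1{25R^2},\qquad a=\sqrt{\frac N{4n}},\qquad b=\frac aR,\qquad r=\frac b8 .
\]
Take $n\ge N$ large enough that Definition~\ref{def:regular} applies at every $z_j$ with the radii $r$ and $Rr$. Let $x_j^\pm$ be the two points for radius $r$, and let $y_j$ be the point outside $A$ for radius $Rr$. For $S\subseteq\{1,\dots,N\}$, define
\[
P_S^\pm=\frac1N\Big(\sum_{j\in S}\delta_{x_j^\pm}+\sum_{j\notin S}\delta_{y_j}\Big).
\]
Then $P_S^-f=0$ and $P_S^+f=|S|/N$. Call $S$ \emph{typical} if $\phi N/2\le|S|\le2\phi N$.

\emph{Each typical instance has a small modulus.} Apply the bound $\omega_n^1\lesssim\Psi$ of Theorem~\ref{thm:formula} to the metric $\beta\dist$ and its cells. Use the level $2/(\beta r)$ in every cell that contains some $x_j^\pm$ with $j\in S$, and the level $2/(\beta Rr)$ in the others. All gaps then vanish on the support of $P_S^\pm$. There are $O(|S|)$ cells of the first kind. Each has $p_c\lesssim1/N$, because the $z_j$ are separated. Since $\phi\le R^{-2}$ and $Rr=a/8$,
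\begin{equation}\label{eq:easy}
\omega_n^\beta(P_S^\pm)\lesssim\frac1{\sqrt n}\Big(\frac\phi{r^2}+\frac1{(Rr)^2}\Big)^{1/2}+\frac1{\sqrt n}\lesssim\frac1{\sqrt N}.
\end{equation}

\emph{Reduction to two signs per user.} Let
\[
u_j=\tfrac12(\delta_{x_j^+}+\delta_{x_j^-})-\delta_{y_j},\qquad v_j=\tfrac12(\delta_{x_j^+}-\delta_{x_j^-}).
\]
The points $x_j^\pm$ are within $2Rr\le1/4$ of $y_j$, and within $2r$ of each other. So every $k\in\mathcal K_1$ satisfies $|u_jk|\le4Rr\,k(y_j)=a\,k(y_j)/2$ and $|v_jk|\le2r\,k(y_j)=b\,k(y_j)/4$. Hence
\[
\mu_{j,s,t}=\delta_{y_j}+\frac sa\,u_j+\frac tb\,v_j\qquad(s,t\in\{\pm1\})
\]
are virtual points for budget $1$. Averaging them over independent uniform signs gives $\delta_{y_j}$. Averaging over independent signs with means $a$ and $\pm b$ gives $\delta_{x_j^\pm}$.

By Lemma~\ref{lem:sim}, the transcript of any $1$-GP protocol on $P_S^\pm$ is a post-processing of $n$ independent triples $(j,s,t)$. Here the site $j$ is uniform, and the signs have means $(a,\pm b)$ if $j\in S$ and $(0,0)$ otherwise. The post-processing depends on neither $S$ nor the choice of $\pm$.

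\emph{The two mixtures are close.} Put each site in $S$ independently with probability $\phi$. Then $S$ is typical with probability at least $0.99$. Condition on the sites of all users. For large $n$, with probability at least $0.99$, each site has $n_j\le2n/N$ users. Under this conditioning, the signs at different sites are independent.

Relative to uniform signs, the law at site $j$ has density $1-\phi+\phi L_\pm$. Here $L_\pm=\prod_i(1+as_i)(1\pm bt_i)$, with the product over the users at that site. Under uniform signs,
\[
\E(L_+-L_-)^2=2(1+a^2)^{n_j}\big[(1+b^2)^{n_j}-(1-b^2)^{n_j}\big]\le4n_jb^2e^{n_j(a^2+b^2)}\le\frac{2e}{R^2}.
\]
So the $\chi^2$-divergence between the two laws at site $j$ is at most $\frac{\phi^2}{1-\phi}\cdot\frac{2e}{R^2}\le6\phi^2/R^2$. The same bound holds for their Kullback--Leibler divergence. The sum over all sites is at most $6N\phi^2/R^2=6/625$. By Pinsker's inequality, and after removing the conditioning, the two mixtures of transcript laws are within total variation distance $0.1$.

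\emph{Conclusion.} Suppose a protocol had error below $\phi/4$ on $P_S^+$ and $P_S^-$ for every typical $S$. The probabilities of the event $\hat\theta\ge\phi/4$ under the two mixtures would then differ by at least $1/3-0.02$, a contradiction. So the error is at least $\phi/4$ on some typical instance. By \eqref{eq:easy}, its ratio to the modulus is $\Omega(\phi\sqrt N)=\Omega(N^{1/6})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Cells are convex, so every rough cell meets $\partial A$. Its center is within distance $3$ of a maximal separated subset of $\partial A$. Thus there are at most $7^dN_A$ rough cells, and Theorem~\ref{thm:upper} gives the upper bound. For the lower bounds, move any finite separated subset of $\partial A$ slightly so that its points become regular, and apply Lemma~\ref{lem:lower}.
\end{proof}

\section{Applications}
Fix $\beta<1$. We restore $\varepsilon$ in the statements, and keep $\varepsilon=1$ in the calculations.

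\subsection{Threshold Functions}
Let $U=\R$ and $f(x)=\one\{x>T\}$. The boundary is a single point, so our one-round protocol is within a constant factor of $\omega_n^{\beta\varepsilon}(P)$ for all $P$ and $n$. Its error is $O(\Psi)$, and $\Psi$ has a simple form.

\begin{lemma}
Let $\theta=Pf$ and $w=\E_Pe^{-\varepsilon|x-T|}$. With the centers $T+\mathbb Z/\varepsilon$,
\[
\Psi\asymp\inf_{0<\tau\le1/\varepsilon}\Big\{P(|x-T|<\tau)+\frac1{\varepsilon\tau}\sqrt{\frac wn}\Big\}+\sqrt{\frac{\theta(1-\theta)}n}+\frac1n .
\]
\end{lemma}
\begin{proof}
Take $T=0$. The function is nonconstant only on the cells $c=-1,0,1,2$. There we have $p_c\asymp w$, $a_c\asymp1$ and $G_{c,K}(x)=(1-K|x|)_+$. The cells to their right have $a_c=1-\theta$ and $\theta\lesssim\sum p_c\lesssim\theta+w$. The cells to their left behave symmetrically. So $n\Psi_2^2\asymp w+\theta(1-\theta)$.

Using the level $1/\tau$ on the four cells, and $0$ elsewhere, gives the upper bound. For the lower bound, let $K$ be the level of cell $0$, and take $\tau=\min(1,1/(2K))$. Since $\psi_0\ge1/4$ on $[-1,1]$, we have $b_0(K)\ge P(|x|<\tau)/8$. Also $1/\tau\le1+2K$, and $\sqrt{w/n}\lesssim\Psi_2$.
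\end{proof}

For example, fix $\varepsilon$ and a distribution for which $P(|x-T|<\tau)$ has order $\tau^\alpha$ as $\tau\to0$. The modulus then has order $n^{-\alpha/(2\alpha+2)}$, and the protocol attains this rate without knowing $\alpha$. For a density that is continuous and positive at $T$, the rate is $n^{-1/4}$. A ramp of fixed width, by contrast, converges to the average of the softened function, which in general differs from $\theta$.

\subsection{Two-Way Threshold Functions}
Let $U=[0,D]^2$ and $f(x)=\one\{x_1>T_1,\ x_2>T_2\}$, where $0<T_1,T_2<D$. The region is regular, and its boundary has length $\ell=2D-T_1-T_2$. So $N_A\asymp1+\varepsilon\ell$, and for large $n$ the best ratio is $\Theta((1+\varepsilon\ell)^{1/6})$. On the whole plane $N_A=\infty$, and no constant ratio is possible.

\subsection{Gaussian Kernel Density Estimation}
\begin{lemma}
For every $t\in\R^d$ and $h>0$, the function $f(x)=e^{-|x-t|^2/(2h^2)}$ on $\R^d$ has at most $7^d$ rough cells. Hence $\rho_{n,\beta}(f)\lesssim1$, uniformly in $h$, $\varepsilon$ and $n$.
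\end{lemma}
\begin{proof}
Let $|c-t|\ge3$ and $x\in B_c$, so that $s=|x-t|\ge1$. Let $x'$ be the point one unit from $x$ toward $t$. Then
\[
f(x')-f(x)=f(x)\big(e^{(2s-1)/(2h^2)}-1\big)\ge\frac{s\,f(x)}{2h^2}=\frac{|\nabla f(x)|}2 .
\]
Choose a center $c'$ within distance $1$ of $x$. Then $x,x'\in B_{c'}$ and $|c-c'|\le3$. So $|\nabla f(x)|\le2o_{c'}\le L_c$, and $c$ is tame.
\end{proof}

\subsection{Other Queries}
The cube $[0,D]^d$ has $O((1+\varepsilon D)^d)$ cells in all. So every bounded Borel function on it admits the ratio $O((1+\varepsilon D)^{d/6})$. By Theorem~\ref{thm:law}, this is tight for large $n$: take $A$ to be a union of small balls placed on a grid of spacing $2/\varepsilon$.

\section{Conclusions}
In fixed dimension, and against a benchmark with a slightly smaller budget, a local GP protocol can choose its own softening and come within $O(N^{1/6})$ of the two-point bound on every distribution. For counting in a regular region with many users, this factor is optimal. Three questions remain. Our constants grow rapidly with $d$, and we do not know the right law in high dimension. With equal budgets, our bounds differ by a factor $\log^{d/2}(2n)$. Finally, for functions other than indicators our protocol is interactive, and we have not determined how many rounds are needed.

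\end{document}
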